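# The oracle complexity of the two-phase method for Kalai-Smorodinsky solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of solver calls needed to compute the Kalai-Smorodinsky (KS) solution of a bi-objective combinatorial optimization problem with integer objectives, when the feasible set is accessible only through such calls. Let $N\ge M$ be the ranges of the two objectives on the Pareto front. The two-phase method of Nguyen, Nguyen and Nguyen first finds two supported solutions on the convex hull edge that crosses the Utopia-Nadir line, using $O(\log N)$ weighted-sum calls. It then searches between them with $\epsilon$-constraint calls. We determine the optimal order of the number of calls for the first phase and for the whole problem.

Put $\Lambda=\log N/\log(1+\log N/\log M)$. We show that (i) the first phase takes $\Theta(\min\{M,\Lambda\})$ calls, and neither randomization nor $\epsilon$-constraint calls change this order, but together they reduce it to $\Theta(\min\{\sqrt M,\Lambda\})$; (ii) for $N=M$, the best deterministic first phase using only weighted sums takes between $(0.86-o(1))\log_2N$ and $\log_2N+2$ calls; and (iii) the KS solution itself has deterministic complexity $\log_2M\pm O(1)$. When the ranges are very unequal, every implementation of the first phase therefore needs exponentially more calls than the problem it is meant to help solve.

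**Keywords:** Bi-Objective Combinatorial Optimization, Kalai-Smorodinsky solution, Two-Phase Method, Oracle complexity

## 1 Introduction

General methods for Bi-Objective Combinatorial Optimization (BOCO) work by repeatedly calling a single-objective solver. A weighted-sum call returns a *supported* solution, which lies on the boundary of the convex hull of the objective vectors. An $\epsilon$-constraint call can also return a non-supported one. Two-phase methods [15] look for supported solutions first and use them to confine the remaining search.

Nguyen, Nguyen and Nguyen [11] apply this scheme to a discrete form of the Kalai-Smorodinsky (KS) solution [8], extending work that considered only supported solutions [12]. If $N\ge M$ are the ranges of the objectives, their Phase I bisects the weight interval with about $2\log_2(N+M)$ calls. Their Phase II bisects the range of one objective. Both bounds are logarithmic, but this does not show that they are optimal. A call returns a whole objective vector, which has as many bits as the solution being sought.

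Several earlier results bear on Phase I. The chord rule of Aneja and Nair [2] and Handler and Zang [7] chooses the weight for which the two current solutions tie. Mehlhorn and Ziegelmann [9] bounded its iterations logarithmically by showing that each one divides an area by at least four. For Newton's method in fractional optimization, Radzik [13] obtained a sublogarithmic bound when the denominator data are much smaller than the numerator data. These results concern particular algorithms. For arbitrary algorithms, Nemirovski and Yudin [10] proved logarithmic lower bounds for one-dimensional convex minimization with real data. Daskalakis, Diakonikolas and Yannakakis [5] determined the competitive ratio of the chord rule for approximating a whole convex Pareto curve; their lower bound for arbitrary algorithms is doubly logarithmic in the precision. To our knowledge, no earlier lower bound matches the upper bounds in both integer ranges, or does so when $\epsilon$-constraint calls are also allowed.

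We make three contributions, all in the model that counts solver calls. (i) We determine the order of the complexity of Phase I for all sufficiently large ranges, with and without randomization and $\epsilon$-constraint calls. We also obtain the exact leading constant over a wide regime of unequal ranges. (ii) For equal ranges, the chord rule halves the count of [11], and we prove that no deterministic weighted-sum algorithm can divide it by more than $\log_25+o(1)\approx2.32$. (iii) We determine the deterministic complexity of the KS solution up to an additive constant. It can be exponentially smaller than that of Phase I, although supported solutions are usually regarded as the easy ones.

Section 2 defines the model and states the results. Section 3 treats Phase I, Section 4 treats Phase II, and Section 5 concludes.

## 2 Oracle complexity of KS solution(s) for BOCO

### 2.1 Preliminaries

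An instance is a finite set $\mathcal D$ of nonnegative integer objective vectors $(P,Q)$, both coordinates being minimized. As in [11], the Utopia point is shifted to the origin. The extreme efficient solutions are $(N,0)$ and $(0,M)$, so the Nadir point is $(N,M)$. After exchanging the objectives if necessary, $N\ge M\ge2$.

Put $\rho_P=P/N$ and $\rho_Q=Q/M$. A *KS solution* is an efficient solution minimizing $\max\{\rho_P,\rho_Q\}$. Let $\mathcal S^+$ consist of the efficient solutions with $\rho_P\ge\rho_Q$, and $\mathcal S^-$ of the others. We order efficient solutions by increasing $Q$, so that $\mathcal S^+$ comes first. The KS criterion decreases along $\mathcal S^+$ and increases along $\mathcal S^-$. Hence every KS solution is the last element of $\mathcal S^+$ or the first of $\mathcal S^-$ [11, Theorem 1].

For $\alpha\in[0,1]$, write $F_\alpha=(1-\alpha)P+\alpha Q$. An efficient solution is *supported* if it minimizes some $F_\alpha$. The word "below" refers to smaller $P$ at equal $Q$.

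**Definition 1** A *bracket* is a pair $A\in\mathcal S^+$, $B\in\mathcal S^-$ of solutions that minimize the same $F_\alpha$ over $\mathcal D$.

Finding a bracket is the task of Phase I. If the line through a bracket contains no third feasible point, then convexity shows that this bracket is the only one. It then consists of the two consecutive supported solutions sought in [11]. This holds in the instances on which our lower bounds force an error, and no efficient solution of those instances lies on the Utopia-Nadir line.

### 2.2 Definition of the oracle model

An algorithm is given $N$ and $M$, and learns about $\mathcal D$ only through calls.

**Definition 2** A *weighted-sum call* specifies $\alpha$ and returns an arbitrary efficient minimizer of $F_\alpha$. An *$\epsilon$-constraint call* bounds either objective by $\epsilon\ge0$ and returns the efficient solution minimizing the other objective under this bound.

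Complexity is the worst-case number of calls. A randomized algorithm must be correct with probability at least $2/3$ on every instance. Writing $P$ and $Q$ in binary realizes our instances as 0-1 problems with two known linear objectives and an unknown feasible set.

Our main lower bound also allows a stronger kind of call.

**Definition 3** A *cut call* specifies a set $U\subseteq\mathbb R^2$ that is closed under increasing $P$ and decreasing $Q$. It returns the last efficient solution in $U$ and the first one outside $U$, when they exist.

One cut call solves an $\epsilon$-constraint problem, a weighted Chebyshev problem with any reference point, or the KS problem itself.

### 2.3 Characterization of the number of calls

Throughout, let
$$L=\frac{\ln N}{\ln M},\qquad \Lambda=\frac{\ln N}{\ln(1+L)}.$$
We have $\Lambda\ge\log_2M$, with equality when $N=M$.

**Theorem 1** *For $N\ge M\ge M_0$, where $M_0$ is an absolute constant, the complexity of finding a bracket is as follows.*

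| Calls allowed | Deterministic | Randomized |
|---|---|---|
| Weighted-sum | $\Theta(\min\{M,\Lambda\})$ | $\Theta(\min\{M,\Lambda\})$ |
| Weighted-sum and $\epsilon$-constraint | $\Theta(\min\{M,\Lambda\})$ | $\Theta(\min\{\sqrt M,\Lambda\})$ |

*In each case, let $\overline M$ be the first argument of the minimum. If $L\to\infty$ and $\Lambda=o(\overline M)$, the complexity is $(2+o(1))\Lambda$. The lower bounds remain valid if only one member of a bracket is required, and if $\epsilon$-constraint calls are replaced by cut calls.*

In particular, the lower bounds apply to finding the best supported solution for the KS criterion, since in our instances it belongs to the unique bracket.

**Theorem 2** *For $N=M$, the deterministic complexity of finding a bracket with weighted-sum calls is at most $\log_2N+2$ and at least $2\log_5N-O(\sqrt{\log N})$.*

**Theorem 3** *All KS solutions can be found with $\lceil\log_2M\rceil$ $\epsilon$-constraint calls. For $M\ge16$, an algorithm that finds a KS solution with weighted-sum and $\epsilon$-constraint calls needs at least $\lfloor\log_2M\rfloor-3$ calls if it is deterministic, and at least half that number if it is randomized.*

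Taking $N=M^M$ gives $\Lambda\sim M$ and the following separation.

**Corollary 1** *For $N=M^M$, the KS solutions can be found with $\lceil\log_2M\rceil$ calls. Every method that also finds a bracket needs $\Omega(M)$ calls if it is deterministic, and $\Omega(\sqrt M)$ calls if it is randomized, even when it uses both kinds of calls in Definition 2.*

## 3 Phase I: Identifying a bracket

### 3.1 A chord search with random initialization

For $p=0$, the algorithm below is the chord rule. For $p>0$ it starts from a random sample, an idea used by Aldous [1] for local search and by Clarkson [4] for linear programming.

**Algorithm 1** *SEARCH_Bracket*

**Input:** The ranges $N,M$ and a probability $p$.
**Output:** A bracket.

1. Set $\mathcal K\leftarrow\{(N,0),(0,M)\}$.
2. Select each $q\in\{1,\dots,M-1\}$ independently with probability $p$. For each selected $q$, add to $\mathcal K$ the answer to the $\epsilon$-constraint call $Q\le q$.
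3. Take a bracket $(A,B)$ of the set $\mathcal K$ with $Q(B)-Q(A)$ minimal. Make a weighted-sum call with its weight $\alpha$, obtaining $C$.
4. If $F_\alpha(C)=F_\alpha(A)$, return $(A,B)$. Otherwise add $C$ to $\mathcal K$ and go to Step 3.

The stopping test guarantees correctness. We say that a weighted-sum call is *successful* if it adds a point.

First let $p=0$. All points of $\mathcal K$ are then supported, so $C$ replaces the member of $(A,B)$ on its own side. We maintain a triangle $AZB$, with $Q(A)\le Q(Z)\le Q(B)$, whose sides $AZ$ and $BZ$ lie on supporting lines of $\mathcal D$. It contains every feasible point strictly below the line $AB$. Initially $Z=(0,0)$.

After a successful call, the supporting line through $C$ parallel to $AB$ meets the two sides at
$$A'=A+t(Z-A),\qquad B'=B+t(Z-B),\qquad 0<t\le1.$$
The new triangle is $AA'C$ if $C$ replaces $B$, and $CB'B$ otherwise. Let $\Delta$ be twice the area of the triangle, and let $w=Q(B)-Q(A)$.

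The first inequality below is the area bound of [9]. The second is a two-step counterpart of Radzik's inequality for Newton's method [13].

**Lemma 1** *If two consecutive successful calls change $(\Delta,w)$ into $(\Delta',w')$ and then $(\Delta'',w'')$, then*
$$\Delta'\le\frac\Delta4,\qquad \frac{\Delta''}{\Delta}+\frac{w''}{w}\le1.$$

*Proof* Let $t,t'$ be the parameters of the two calls. Since $C\in[A',B']$, we have $\Delta'\le t(1-t)\Delta$, and likewise $\Delta''\le t'(1-t')\Delta'$.

By symmetry, assume that the first call replaces $B$. Put $u=Q(Z)-Q(A)$. Then $w-w'\ge t(w-u)$, and the new apex divides the width $w'$ into the parts $tu$ and $w'-tu$. If the second call replaces $A$, then
$$w-w''\ge t(w-u)+t'tu\ge tt'w.$$
Otherwise,
$$w-w''\ge(w-w')+t'(w'-tu)\ge t'(w-tu)\ge t'(1-t)w.$$
In both cases $1-w''/w\ge t(1-t)t'(1-t')\ge\Delta''/\Delta$. □

**Proposition 1** *For $p=0$, Algorithm 1 makes at most $\min\{M,\log_4(NM)+2\}$ calls. The number of calls is also $O(\Lambda)$, and at most $(2+o(1))\Lambda$ as $L\to\infty$. For $p=M^{-1/2}$, the expected number of calls is at most $3\sqrt M+1$.*

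*Proof* Let $p=0$ and suppose that $J\ge1$ calls are successful. Each returns a new value of $Q$ in $\{1,\dots,M-1\}$, so $J+1\le M$. Initially $\Delta=NM$. Before any successful call $\Delta\ge1$, because the triangle contains the nondegenerate integer triangle $ABC$. Hence $4^{J-1}\le NM$.

Put $k=\lfloor(J-1)/2\rfloor$, so that there are at most $2k+3$ calls, and assume $k\ge1$. Let $\beta_1,\dots,\beta_k$ be the ratios $\Delta''/\Delta$ for the first $k$ disjoint pairs of calls. Then $\prod\beta_i\ge1/(NM)$. Lemma 1 gives $\prod(1-\beta_i)\ge1/M$, and so $\sum\beta_i\le\ln M$. The inequality of arithmetic and geometric means yields
$$k\ln\frac{k}{\ln M}\le\ln(NM).$$
Thus $\kappa=k/\ln M$ satisfies $\kappa\ln\kappa\le L+1$. Consequently $\kappa=O(L/\ln(1+L))$, and $\kappa\le(1+o(1))L/\ln L$ as $L\to\infty$. This proves the claims for $p=0$.

Now let $p>0$. Among the points of $\mathcal K$ after Step 2 that are supported in $\mathcal D$, let $E^+$ be the last in $\mathcal S^+$ and $E^-$ the first in $\mathcal S^-$. We claim that every successful call returns a point strictly between them.

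Suppose that $Q(C)<Q(E^+)$. We have $Q(E^+)<Q(B)$ and $F_\alpha(C)<F_\alpha(B)\le F_\alpha(E^+)$. The segment $CB$ therefore passes strictly below $E^+$, which is impossible for a supported solution. The case $Q(C)>Q(E^-)$ is excluded in the same way, using the segment $AC$.

A supported solution with $Q=q$ enters $\mathcal K$ whenever $q$ is selected. Hence the expected number of supported solutions strictly between $E^+$ and $E^-$ is at most $1/p$ on each side of the Utopia-Nadir line. The expected number of calls is at most $pM+2/p+1$. □

### 3.2 Construction of hard instances

It is convenient to work with a *table*, which assigns a height $y(x)\in\{0,\dots,H\}$ to each *column* $x\in\{\pm1,\dots,\pm m\}$. A *slope query* $s\in\mathbb R$ returns the leftmost point $(x,y(x))$ minimizing $y(x)-sx$. A *probe* returns the heights of up to three chosen columns.

**Lemma 2** *Let $M\ge2m+4$ and $N\ge48m^2H$. A fixed invertible affine map sends every table to a set which, together with $(N,0)$ and $(0,M)$, is an instance with the following properties.*

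*(i) A weighted-sum call can be simulated by at most one slope query, and a cut call by one probe.*

*(ii) If the line through two table points with columns of opposite signs passes strictly below all other table points, then their images form the only bracket.*

*Proof* Put $b=\lfloor M/(2m+4)\rfloor$ and $a=\lfloor bN/M\rfloor$. Then
$$2m+4\le M/b<4m+8,\qquad 4mH\le a\le N/(2m+4).$$
Use the map
$$P=a(m+1-x)+y,\qquad Q=b(m+1+x).$$
The images lie in $(0,N)\times(0,M)$. Since $H<a$, the coordinate $P$ strictly decreases with the column, so all points are efficient. Moreover,
$$N(\rho_P-\rho_Q)=-2ax+y-(bN/M-a)(m+1+x),$$
which is positive for $x\le-1$ and negative for $x\ge1$.

(i) For $\alpha<1$, the function $F_\alpha$ is a positive multiple of some $y-sx$ plus a constant. We query this slope and compare the answer with the two extreme solutions. For $\alpha=1$, the answer is $(N,0)$.

For a cut call, let $x^*$ be the last column for which some height in $\{0,\dots,H\}$ gives a point of $U$. Whatever the table, all earlier columns lie in $U$ and all later ones lie outside. It suffices to probe $x^*$ and its neighbors. If there is no such column, we probe the first column.

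(ii) In the coordinates $(x,y)$, both extreme solutions satisfy $|x|\le3m+7$ and $y\ge2a$. The given line has height at most $H$ at $x=0$ and slope at most $H/2$ in absolute value. For $|x|\le3m+7$, its height is therefore at most $6mH<2a$. So it also passes strictly below the two extreme solutions. □

We now hide the bracket at the end of a sequence of nested intervals, in the spirit of [10]. The construction has two features that give the tight bound: the columns may shrink very slowly, and the position of each interval depends on two independent random heights.

Fix integers $k,G\ge1$ and $R\ge32$. Put
$$\Gamma=40RG,\qquad H=\Gamma^k,\qquad D_i=\Gamma^{k-i}.$$
We will choose positive integers $m=x_0>x_1>\dots>x_k$ satisfying
$$(1+1/G)x_i\le x_{i-1}\le3x_i.\tag{1}$$
*Level $i$* consists of the two table points in columns $\pm x_i$. Let $\ell_i$ be the line through them and $s_i$ its slope. Level $0$ has height $H$. For $i\ge1$, choose $d_i^-,d_i^+$ independently and uniformly from $\{2R,\dots,3R-1\}$, and set
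$$y(\pm x_i)=\lfloor\ell_{i-1}(\pm x_i)\rfloor-d_i^\pm D_i.$$
All other columns have height $H$. The depths $e_i^\pm=\ell_{i-1}(\pm x_i)-y(\pm x_i)$ belong to $[2RD_i,3RD_i)$. Since $\sum_i3RD_i\le H$, all heights lie in $[0,H]$.

With $\tau_i=D_i/x_i$, define the *windows*
$$W_0=\mathbb R,\qquad W_i=(s_i-\tau_i/4,\;s_i+\tau_i/4)\quad(1\le i\le k).$$

**Lemma 3** *The windows are nested. A slope query outside $W_i$ returns a point of level at most $i$. The line $\ell_k$ passes strictly below all table points outside level $k$.*

*Proof* The segments joining level $i$ to level $i-1$ on the left and on the right have slopes
$$\sigma_i^\pm=s_{i-1}\pm\frac{e_i^\pm}{x_{i-1}-x_i}.$$
By (1),
$$R\tau_i\le|\sigma_i^\pm-s_{i-1}|\le3RG\tau_i.$$
Also $|s_i-s_{i-1}|=|e_i^--e_i^+|/(2x_i)<R\tau_i/2$. Hence $W_i\subset(\sigma_i^-,\sigma_i^+)$.

For $i<k$, (1) gives $\tau_{i+1}\le3\tau_i/\Gamma$, so $3RG\tau_{i+1}\le9\tau_i/40<\tau_i/4$. Hence $[\sigma_{i+1}^-,\sigma_{i+1}^+]\subset W_i$. The windows are therefore nested, and
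$$\sigma_1^-<\dots<\sigma_k^-<s_k<\sigma_k^+<\dots<\sigma_1^+.$$
The level points thus form a strictly convex chain, and all other table points lie strictly above it. A point of level greater than $i$ can minimize $y-sx$ only if $s\in[\sigma_{i+1}^-,\sigma_{i+1}^+]$. □

### 3.3 Proof of the complexity bounds

The next proposition shows that almost every level costs two calls.

**Proposition 2** *Define $\overline m$ according to the type of algorithm:*

*(a) randomized, with weighted-sum calls: $\overline m=(k+3)e^{k/G}$;*

*(b) randomized, with weighted-sum and cut calls: $\overline m=72k(k+3)e^{k/G}$;*

*(c) deterministic, with weighted-sum and cut calls: $\overline m=11k$, where we require $G=11k$.*

*If $M\ge2\overline m+4$ and $N\ge48\overline m^2(40RG)^k$, then finding one member of a bracket requires at least $2k(1-16/R)-1$ calls.*

*Proof* Consider an algorithm that always stops within $T$ calls. We may assume $T\le2k$. Our tables will have $m\le\overline m$. By Lemmas 2 and 3, the algorithm becomes a procedure that makes at most $T$ slope queries and probes and must output a point of level $k$. In cases (a) and (b), the distribution of tables will not depend on the algorithm, so we may fix its random bits while keeping success probability at least $2/3$.

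*The delayed run.* Level $i\ge1$ is *opened* by the first slope query in $W_{i-1}$. In the *delayed run*, slope queries are answered correctly, but probes report height $H$ in the columns of unopened levels. By Lemma 3, this run has the following property:

$(*)$ Until the query opening level $i$ is answered, the run depends only on levels $0,\dots,i-1$. If level $i$ is never opened, this holds for the whole run.

*Choice of columns in (a) and (b).* Let $\omega=1$ in (a) and $\omega=72k$ in (b). Put
$$c_k=3\omega,\qquad c_{i-1}=\lceil(1+1/G)(c_i+\omega-1)\rceil.$$
Set $x_0=c_0$. For $i\ge1$, choose $x_i$ independently and uniformly from the block $\{c_i,\dots,c_i+\omega-1\}$. The blocks are disjoint, and the first inequality in (1) holds by construction. The second follows from $x_{i-1}\le2c_i+3\omega\le3c_i$. Since $c_{i-1}\le(1+1/G)(c_i+\omega)$, we have $m\le(k+3)\omega e^{k/G}=\overline m$.

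In (a) there are no probes, so the delayed run is the true run. In (b), fix a time and one of the three positions in a probe. Consider the event that this position names a column whose absolute value is in block $i$ while level $i$ is unopened. By $(*)$, this event is independent of $x_i$. Conditional on it, the column is $\pm x_i$ with probability $1/\omega$. These events are disjoint for different $i$. The true and delayed runs therefore differ with probability at most $3T/\omega\le1/12$.

*Choice of columns in (c).* Set $x_0=11k$. Let $x_i$ be the largest integer smaller than $x_{i-1}$ such that neither of $\pm x_i$ is probed while level $i$ is unopened. By $(*)$, this defines $x_i$ from the earlier levels. At most $3T\le6k$ integers are skipped in total, so $4k\le x_i\le11k=G$, and (1) holds. For the resulting table, the true and delayed runs coincide.

*Cost of a level.* Say that level $i$ is *bad* if the delayed run opens it at some time $t$ and makes a slope query in $W_i$ at time $t$ or $t+1$. Condition on the earlier levels and on $x_i$. Then $d_i^-$ and $d_i^+$ are still independent and uniform, and $(*)$ fixes the query at time $t$.

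If this query is outside $W_i$, its answer is either the leftmost minimizer among the earlier levels or one of the two points of level $i$. The query at time $t+1$ is thus one of three candidates: one is fixed, one depends only on $d_i^-$, and one depends only on $d_i^+$.

When one of $d_i^\pm$ is fixed and the other takes its $R$ values, $s_i$ moves in steps of $\tau_i/2$. The corresponding windows are disjoint. So the query at time $t$ and each of the three candidates lie in $W_i$ with probability at most $1/R$. Level $i$ is therefore bad with probability at most $4/R$. By Markov's inequality, more than $16k/R$ levels are bad with probability at most $1/4$.

*Conclusion.* If level $k$ is never opened, the output does not depend on $d_k^\pm$. The probability that the delayed run succeeds without opening level $k$ is thus at most $1/R$. Since $1/12+1/4+1/R<2/3$, some delayed run opens level $k$ and has at most $16k/R$ bad levels. Whenever level $i<k$ is not bad, level $i+1$ is opened at least two queries after level $i$. Hence $T\ge1+2(k-1-16k/R)$. □

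*Proof of Theorem 1* The upper bounds follow from Proposition 1. For the bound $O(\sqrt M)$, we stop the randomized algorithm after three times the bound on its expected number of calls.

For the lower bounds, let $1\le k\le\min\{c\overline M,\Lambda\}$, where $c$ is a small absolute constant. Note that $k/\ln M\le L/\ln(1+L)\le3L/2$. We distinguish two cases.

If $k\le M^{1/10}$, use case (b) of Proposition 2, which covers all four models, with $G=\lceil10k/\ln M\rceil$. Then $G\le16L$ and $\overline m\le288M^{3/10}\le M^{1/3}$ for large $M$.

If $k>M^{1/10}$, take $G=11k$ and use the case of Proposition 2 that corresponds to the model. Then $\overline m=O(k)$ in (a) and (c), and $\overline m=O(k^2)$ in (b). Thus $2\overline m+4\le M$ when $c$ is small enough. Moreover $L\ge2k/(3\ln M)\ge M^{1/11}$ for large $M$, so $G=O(L\ln M)=O(L\ln L)$.

In both cases,
$$2\overline m+4\le M,\qquad 48\overline m^2\le\min\{N^{3/4},12M^2\},\qquad 40RG\le C R L\ln(1+L)$$
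for an absolute constant $C$. Proposition 2 therefore applies whenever
$$k\ln\big(CRL\ln(1+L)\big)\le\max\left\{\tfrac14\ln N,\;\ln N-\ln(12M^2)\right\}.\tag{2}$$

For $R=32$, the logarithm on the left is $O(\ln(1+L))$. So (2) holds for some $k=\Omega(\min\{\overline M,\Lambda\})$, and at least $k-1$ calls are needed.

If $L\to\infty$ and $\Lambda=o(\overline M)$, fix $R$ and $\eta>0$. Then $k=\lfloor(1-\eta)\Lambda\rfloor$ eventually satisfies both $k\le c\overline M$ and (2). Letting $R\to\infty$ and $\eta\to0$ gives the lower bound $(2-o(1))\Lambda$. □

### 3.4 The case of equal ranges

For $N=M$, we use an adversary that keeps a triangle of undecided points and retains one fifth of its area at each call. The difficulty is that a triangle of large area can be too thin to contain useful integer points. To prevent this, the adversary occasionally steers away from the shortest integer vector. This idea comes from Schmidt's game for badly approximable numbers [14].

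*Proof of Theorem 2* The upper bound is in Proposition 1. For the lower bound, let $N$ be large, put $n=\lfloor N/8\rfloor$, and use the coordinates
$$(P,Q)=(2n+y,\;2n+1-x).$$
Let $O$ be the origin of these coordinates. It has $\rho_P<\rho_Q$, whereas every point with $x,y\ge1$ has $\rho_P>\rho_Q$.

The adversary keeps a triangle $OAZ$ with integer vertices, initially $A=(n,2n)$ and $Z=(n,n)$. It also keeps a set $\mathcal K$ of points declared feasible, initially $O$, $A$ and the two extreme solutions. It maintains two invariants:

1. All previous answers remain optimal if any integer points of the triangle are added to $\mathcal K$.
2. The ratio $y/x$ is strictly smaller at $Z$ than at every current or former vertex $A$.

Suppose the algorithm stops while these hold. Both $\mathcal K$ and $\mathcal K\cup\{Z\}$ are consistent with its answers. The line $OZ$ has slope in $[1,2]$ and passes strictly below all points of $\mathcal K\setminus\{O\}$, including the two extreme solutions. So $(Z,O)$ is the only bracket of $\mathcal K\cup\{Z\}$. Since $Z\notin\mathcal K$, an algorithm that is correct on $\mathcal K$ fails on $\mathcal K\cup\{Z\}$.

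*Answering a call.* Subtract a constant from the weighted sum to obtain a linear function $F$ of $(x,y)$. Put $E=(4A+Z)/5$ and update
$$(A,Z)\leftarrow\begin{cases}(A,\;E)&\text{if }F(E)\ge0,\\ \big((2A+3Z)/5,\;Z/2\big)&\text{if }F(E)<0.\end{cases}\tag{3}$$
Add the new $A$ to $\mathcal K$ and answer with a best point of $\mathcal K$. In the first case, $F(Z)\ge F(O)$. In the second, $A-Z=E/2$, so $F(Z)>F(A)$. The minimum of $F$ on the new triangle is thus attained in $\mathcal K$. The new triangle lies in the old one, and both invariants are preserved.

Each update divides $\Delta=|\det(A,Z)|$ by exactly $5$. If $A,Z\in10^J\mathbb Z^2$, the vertices remain integral for $J$ updates.

*Restoring integrality.* Put $J=\max\{13,\lceil\sqrt{\ln N}\rceil\}$ and $\delta=5^{-J}/10$. An *epoch* consists of a reset, described below, followed by $J$ updates. For $v=\lambda A+\mu Z$, define the norm
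$$\|v\|=\sqrt\Delta\,\max\{|\lambda|,|\mu|\}=\frac{\max\{|\det(v,A)|,|\det(v,Z)|\}}{\sqrt\Delta}.$$
We claim that every nonzero integer vector has norm at least $\delta$ at the start of each epoch. Initially the norm is $\max\{|2x-y|,|x-y|\}$, so the claim holds.

Assume the claim at the start of an epoch, and let $v$ be a shortest nonzero integer vector. Minkowski's second theorem [3] bounds the product of the two successive minima of $\mathbb Z^2$ by $4$ divided by the area of the unit ball. This area is $4$, so there are two independent integer vectors of norm at most $1/\delta$. Every point is therefore within distance $10^J/\delta$ of $10^J\mathbb Z^2$. Provided that
$$\sqrt\Delta\ge1000\cdot50^J,\tag{4}$$
rounding to this lattice changes the coordinates $\lambda,\mu$ by at most $1/100$.

Write $\{X,Y\}=\{A,Z\}$ and $f=\pm\det(v,\cdot)$ in such a way that $f(X)\ge|f(Y)|$. The reset rounds
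$$0.6X+0.1Y\qquad\text{and}\qquad0.6X+0.3Y$$
to $10^J\mathbb Z^2$. The rounded point with the larger ratio $y/x$ becomes $A$ and is added to $\mathcal K$. The other becomes $Z$. Both lie inside the old triangle, so the invariants persist. Both have $f$-value at least $0.28f(X)$. The reset divides $\Delta$ by at most $10$, because $0.59\cdot0.29-0.61\cdot0.11>0.1$.

*Preserving the claim.* Each update (3) divides $\min\{f(A),f(Z)\}$ by at most $2$, and divides $\sqrt\Delta$ by $\sqrt5$. Over the epoch, the norm of $v$ is thus multiplied by at least $\frac14(\sqrt5/2)^J\ge1$. This proves the claim for integer vectors parallel to $v$.

Any other integer vector $v'$ satisfies $1\le|\det(v,v')|\le2\|v\|\|v'\|$ at the start of the epoch, so $\|v'\|\ge1/\sqrt2$. Passing to a subtriangle with vertex $O$ and determinant $\Delta/\gamma$ divides every norm by at most $2\sqrt\gamma$, because the new vertices have old coordinates in $[0,1]$. At the end of the epoch,
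$$\|v'\|\ge\frac1{\sqrt2\cdot2\sqrt{10}\,(2\sqrt5)^J}\ge\delta.$$
This proves the claim.

Initially $\Delta=n^2$, and each epoch divides $\Delta$ by at most $10\cdot5^J$. A new epoch can start whenever (4) holds. The adversary can therefore answer at least
$$J\,\frac{2\log_5n-O(J)}{J+\log_510}=2\log_5N-O(\sqrt{\log N})$$
calls. □

## 4 Phase II: Identifying the KS solution(s)

The upper bound of Theorem 3 is the bisection of [11], run on the smaller range and without Phase I. The lower bound reduces the search to guessing a binary string when each guess reveals only its first error, a game studied in black-box complexity [6].

*Proof of Theorem 3* Let $C(q)$ be the answer to the call $Q\le q$. We know $C(0)=(N,0)\in\mathcal S^+$ and $C(M)=(0,M)\in\mathcal S^-$. With $\lceil\log_2M\rceil$ calls, bisection finds an integer $q$ such that $C(q)\in\mathcal S^+$ and $C(q+1)\in\mathcal S^-$. These are consecutive efficient solutions, so they include every KS solution.

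For the lower bound, put $k=\lfloor\log_2M\rfloor-3$. Build a binary tree of open intervals with root $I_0=(M-2^{k+2}+2,\,M)$. The children of $(l,u)$ are
$$\left(l+1,\tfrac{l+u}2\right)\qquad\text{and}\qquad\left(\tfrac{l+u}2,u-1\right).$$
Intervals at depth $i$ have integer endpoints and length $2^{k+2-i}-2$. Each interval at depth $k$ therefore contains exactly one integer.

Let $\pi(q)=\lfloor Nq/M\rfloor$, which is strictly increasing on the integers. For a path $I_0,\dots,I_k$, write $I_i=(l_i,u_i)$ and let $z$ be the integer in $I_k$. The instance of this path consists of $(N,0)$, $(0,M)$, the point $(\pi(z),z)$, and the corners
$$(\pi(l_i),u_i),\quad(\pi(u_i),l_i)\qquad(1\le i\le k).$$
Since $(q-1)/M<\pi(q)/N\le q/M$, its unique KS solution is $(\pi(z),z)$. The $2^k$ instances thus have different KS solutions. All points except the two extreme solutions have $\rho_P,\rho_Q>1/2$, so weighted-sum calls return only extreme solutions and need give no information.

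On the remaining points, an $\epsilon$-constraint is equivalent to $Q\le q$ or to $P\le\pi(q)$ for an integer $q$. Suppose $q\notin I_j$ for some $j\ge1$. If $q\le l_j$, the constraint excludes the central point and all corners of depth greater than $j$. If $q\ge u_j$, one of the corners of depth $j$ satisfies the constraint and is better than all those points. In both cases, the answer is determined by $I_1,\dots,I_j$.

We now give the algorithm extra information. At each $\epsilon$-constraint call, extend the part of the path already revealed to a *predicted* path, always taking the child that contains $q$ if there is one, and the left child otherwise. Reveal the true path up to and including its first deviation from the prediction, or the whole path if there is none. At a deviation of depth $j$ we have $q\notin I_j$, so this information determines the answer.

For a deterministic algorithm with $T$ calls, the whole run is determined by the set of depths at which deviations are revealed. This set has at most $T$ elements. The algorithm therefore has at most $\sum_{j\le T}\binom kj$ different outputs. Correctness on all $2^k$ instances requires $T\ge k$. If $T<k/2$, the algorithm is correct on at most half of them, and averaging over random bits gives the randomized bound. □

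## 5 Conclusion

We have determined how far the call counts of the two-phase method for KS solutions can be reduced. The order $\log N$ of Phase I is optimal exactly when $\log N=O(\log M)$. Otherwise the chord rule does better, and it has the optimal order unless randomization and $\epsilon$-constraint calls are used together. Phase II, applied alone to the smaller range, is within four calls of the best deterministic algorithm for the whole problem.

These results count calls and give both kinds equal weight. They do not exclude faster algorithms that inspect a particular feasible set, and Phase I may still be worthwhile when weighted sums are much cheaper to solve, as they are for spanning trees. The leading constant for deterministic weighted-sum algorithms with equal ranges remains open. Theorem 2 confines it to the interval $[2/\log_25,\,1]$.
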